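# UNIVERSALITY OF FACTOR POLYTOPES OVER A FINITE JUMP SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal F$ be a fixed finite jump system of nonnegative vectors that ceases to be a jump system when a parity coordinate is appended. We study the convex hull of the subgraphs of a graph whose degree vectors lie in $\mathcal F$. Every pointed rational cone occurs as the cone of one face of such a polytope at a smaller face, in a graph of size linear in the binary length of its generators. For some graphs with $m$ edges, every integral linear description in the edge variables needs coefficients of size $2^{\Omega(m)}$, and every relaxation with polynomially bounded integral coefficients needs $\Omega(m)$ rounds of Chvátal cuts. The shortest directed cycle problem also reduces, with linear size, to optimization over these polytopes.

For general factors with one prescribed degree set and no gap longer than one, this gives a dichotomy. Intervals and parity intervals have classical descriptions with coefficients $0,\pm1$. Every other set is universal in the above sense, although its optimization problem is solvable in polynomial time.

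## 1. Introduction

Jump systems were defined by A. Bouchet and W. H. Cunningham [3]. They proved that the convex hull of a finite jump system is a bisubmodular polyhedron, and is therefore described by inequalities with coefficients $0,\pm1$. A jump system may miss integral points of its convex hull. K. Ando, S. Fujishige and T. Naitoh [1] showed that the missing points do not obstruct the minimization of a separable convex function, because local optimality still implies global optimality.

Missing points also appear harmless in the *general factor problem* of Lovász [18]. Here we seek a subgraph whose degrees lie in prescribed one-dimensional jump systems, such as $\{0,2,3\}$. Cornuéjols [7] gave a polynomial-time algorithm for finding one. The weighted problem is solved in polynomial time by a local search due to Dudycz and Paluch [9], which Kobayashi [16] explained in terms of jump systems. See [23, 24] for further algorithms, and [15] for the feasibility problem with even delta-matroid constraints.

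It is natural to expect a counterpart of Edmonds' matching polytope theorem [10] behind these algorithms. Such a theorem holds for intervals and parity intervals [11, 22]. Other degree sets cannot be replaced by matching gadgets (see [23]), and to our knowledge no linear description is known for general factors. The closest positive result we know is Pap's totally dual integral description of certain restricted 2-matching polytopes [20].

We show that a description with small coefficients exists only in the classical cases. Consider, for example, the subgraphs without a vertex of degree one in a graph of maximum degree three with $m$ edges.

- The face lattice of every rational polytope is an interval in the face lattice of the convex hull of these subgraphs, for a suitable graph (Theorem 6.1 and Corollary 6.2).
- Coefficients of size $2^{\Omega(m)}$ and $\Omega(m)$ rounds of Chvátal cuts can be necessary (Theorem 6.3). For matchings, coefficients $0,\pm1$ and one round suffice.
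- Weighted optimization is at least as hard as finding a shortest directed cycle (Theorem 6.5). Under the minimum-weight clique hypothesis it needs essentially quadratic time, whereas weighted matching does not.

We prove these results for every finite jump system, of any dimension, that cannot be extended by a parity coordinate.

The encoding of integers by repeated additions follows the universality theorems of Itai [14] and of De Loera and Onn [8], which concern polytopes of fractional solutions. Billera and Sarangarajan [2] proved a universality theorem for the polytopes of an NP-hard problem. The cut polyhedron [6] is an earlier example of a tractable problem with complicated facets. Our rank bound follows a point through successive closures, a method used by Chvátal, Cook and Hartmann [5] and by Rothvoß and Sanità [21].

## 2. Definitions

Let $E$ be a nonempty finite set. A *step* is a unit vector of $\mathbf Z^E$ or its negative. For $x,y\in\mathbf Z^E$, let $\mathrm{St}(x,y)$ be the set of steps $s$ with $\|x+s-y\|_1=\|x-y\|_1-1$. A nonempty set $\mathcal F\subseteq\mathbf Z^E$ is a *jump system* if it satisfies the following axiom.

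**(2-SA)** If $x,y\in\mathcal F$, $s\in\mathrm{St}(x,y)$ and $x+s\notin\mathcal F$, then $x+s+t\in\mathcal F$ for some $t\in\mathrm{St}(x+s,y)$.

Write $x(X)=\sum_{e\in X}x(e)$. We call a jump system $\mathcal F$ *extendable* if

$$\hat{\mathcal F}=\{(x,\ x(E)\bmod 2)\mid x\in\mathcal F\}\subseteq \mathbf Z^E\times\{0,1\} \tag{2.1}$$

is a jump system. See Murota [19] for the relation of this property to simultaneous exchange.

A *colored graph* is a simple graph in which each end of each edge has a color in $E$. For an edge set $X$ and a vertex $v$, the vector $d_X(v)\in\mathbf Z^E$ counts the ends of edges of $X$ at $v$ by color. We call $X$ an *$\mathcal F$-factor* if $d_X(v)\in\mathcal F$ for every $v$. The *factor polytope* $\mathrm P(G,\mathcal F)$ is the convex hull of the characteristic vectors of the $\mathcal F$-factors of $G$. When $|E|=1$, the colors play no role and we obtain general factors.

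Let $Q_0$ be a nonempty face of a polytope $Q$, and let $z\in Q_0$. The *cone of $Q$ at $Q_0$* is the cone generated by $Q-z$, taken modulo the linear span of $Q_0-z$. Its faces correspond to the faces of $Q$ that contain $Q_0$.

The *Chvátal closure* of a convex set $R$ consists of the points $x$ satisfying

$$c\cdot x\le\Big\lfloor\sup_{y\in R}c\cdot y\Big\rfloor \tag{2.2}$$

for every integral $c$ for which the supremum is finite. We write $R^{(r)}$ for the result of taking the closure $r$ times.

Let $D=(V,A)$ be a loopless digraph in which every node has an entering arc and a leaving arc. Let $A_0\subseteq A$ meet every directed cycle. We use three objects associated with this pair.

- A *marked cycle system* is a pair $(Y,a)$, where $Y$ is a union of node-disjoint directed cycles and $a\in Y\cap A_0$.
- $\mathrm Q(D,A_0)\subseteq\mathbf R^A$ is the convex hull of the directed cycles having exactly one arc in $A_0$.
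- $\mathrm C(D,A_0)$ is the affine space of all $x\in\mathbf R^A$ that satisfy flow conservation at every node and $x(A_0)=1$. No sign condition is imposed.

**Standing assumption.** From now on, $\mathcal F\subseteq\mathbf Z_+^E$ is a fixed finite jump system that is not extendable. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\mathcal F$.

## 3. A Construction

We first find a copy of $\{0,2,3\}$ in $\mathcal F$. This pattern is a familiar obstruction to simultaneous exchange (cf. [4, 19]). We include a proof of the form that we need.

**Lemma 3.1:** *There are a point $x^*$ and steps $s_1,s_2,s_3$, no two of them opposite, such that for every $I\subseteq\{1,2,3\}$*

$$x^*+\sum_{i\in I}s_i\in\mathcal F\quad\Longleftrightarrow\quad |I|\ne1. \tag{3.1}$$

Proof: Call $(x,y)\in\mathcal F\times\mathcal F$ *bad* if $\|x-y\|_1$ is odd and $x+s\notin\mathcal F$ for all $s\in\mathrm{St}(x,y)$.

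Suppose that no pair is bad. We verify (2-SA) in $\hat{\mathcal F}$ for the points lying over $x,y\in\mathcal F$ and a step $s$ from the first to the second.

- If $s$ is in the parity coordinate, then $\|x-y\|_1$ is odd. We follow $s$ by a step $t\in\mathrm{St}(x,y)$ with $x+t\in\mathcal F$.
- If $s$ is in $E$ and $x+s\notin\mathcal F$, then (2-SA) for $\mathcal F$ gives the second step.
- If $s$ is in $E$, $x+s\in\mathcal F$ and $\|x-y\|_1$ is odd, we follow $s$ by the step in the parity coordinate.
- If $s$ is in $E$, $x+s\in\mathcal F$ and $\|x-y\|_1$ is even, the second step exists because $(x+s,y)$ is not bad.

This contradicts the standing assumption.

Choose a bad pair $(x^*,y)$ of least distance, and take $s_1\in\mathrm{St}(x^*,y)$. By (2-SA) there is $s_2\in\mathrm{St}(x^*+s_1,y)$ with $x'=x^*+s_1+s_2\in\mathcal F$. The pair $(x',y)$ has a smaller odd distance, so $y'=x'+s_3\in\mathcal F$ for some $s_3\in\mathrm{St}(x',y)$.

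All three steps lie in $\mathrm{St}(x^*,y)$. Hence no two are opposite, and no $x^*+s_i$ lies in $\mathcal F$. If $y'-s_i\notin\mathcal F$, then (2-SA) applied to $y'$ and $x^*$ would put some $x^*+s_j$ in $\mathcal F$. Thus $y'-s_i\in\mathcal F$ for each $i$, which proves (3.1). □

The construction uses three kinds of parts.

**Adders.** Start with a nonempty collection of edges, each having a loose end. While at least two loose ends remain, join two of them at a new vertex, and give that vertex a third edge with a loose end. The two joined edges are the *inputs* of the vertex, and the third is its *output*. The last loose edge is the output of the *adder*.

**Anchors.** The points $x^*+s_1+s_2$ and $x^*+s_1+s_2+s_3$ of $\mathcal F$ have coordinate sums $p$ and $p+1$ in some order. An *anchor* is a complete graph on $p+1$ new vertices, together with one further edge, its *stalk*, leaving one of them. We color the ends at these $p+1$ vertices according to the two points. Their degree vectors then lie in $\mathcal F$ when all edges of the anchor are chosen.

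**Cells.** Let $x^-$ be $x^*$ plus the sum of those $s_i$ that are negative unit vectors. It is the componentwise minimum of $x^*$ and $x^*+s_1+s_2+s_3$, so $x^-\ge0$. A *cell* is a vertex with $x^-(e)$ stalks of color $e$ for each $e\in E$, each from its own anchor, and three further edge ends called *ports*. The color of port $i$ is the coordinate of $s_i$.

If the edge at port $i$ has value $\theta$, the *signal* $\xi_i$ of the port is $\theta$ when $s_i$ is positive and $1-\theta$ when $s_i$ is negative. With all anchor edges chosen, the degree vector of the cell is $x^*+\sum_i\xi_is_i$. By (3.1), it lies in $\mathcal F$ exactly when

$$\xi_1+\xi_2+\xi_3\ne1. \tag{3.2}$$

We can *fix* a port to either signal, by omitting it or by making it the stalk of a new anchor.

**The construction**

Input: a pair $(D,A_0)$ as in Section 2.

Output: a graph $G_0$ and a colored graph $G$.

Step 1: For each arc $a$, create a vertex $g_a$ with two loose edges $a^+$ and $a^-$. If $a\in A_0$, add a third loose edge $a^\circ$.

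Step 2: For each node of $D$, build an adder on the edges $a^+$ of its leaving arcs and another on the edges $a^-$ of its entering arcs. Join the two outputs at a new vertex of degree two.

Step 3: Build an adder on all the edges $a^\circ$, and attach its output to a vertex of a new triangle. Call the resulting graph $G_0$.

Step 4: Create a cell for every vertex and every edge of $G_0$. For an edge $uv$, join ports 1 and 2 of its cell to unused ports of the cells of $u$ and $v$. Exactly one of the relations

$$\xi_1=\xi_2,\qquad \xi_1+\xi_2=1 \tag{3.3}$$

at the edge cell says that the signals of these ports at $u$ and $v$ agree. Fix port 3 of the edge cell to 0 in the first case and to 1 in the second. Fix all remaining ports to 0. Call the result $G$.

(End)

Both graphs are simple and have $O(|A|)$ edges. The graph $G_0$ has maximum degree three, and the degrees of $G$ are bounded in terms of $\mathcal F$.

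## 4. Validity of the Construction

Consider two conditions on a vector indexed by the edges of $G$:

**(C1)** Every anchor edge, stalks included, has value 1.

**(C2)** Every edge cell whose third port is fixed to 1 has $\xi_1+\xi_2=1$.

Consider also two conditions on a vector $y$ indexed by the edges of $G_0$:

**(C3)** At every adder vertex, the value of the output is the sum of the values of the inputs. The three edges of the triangle in Step 3, and the edge attached to it, have value 1.

**(C4)** $\sum_{a\in A_0}y(a^+)=1$.

This section proves the following theorem.

**Theorem 4.1:** *There is an injective affine map $\iota(x)=Lx+l$ on $\mathbf R^A$, with $L$ a $\{0,\pm1\}$-matrix and $l$ integral, such that $\iota(\mathrm Q(D,A_0))$ is a face of $\mathrm P(G,\mathcal F)$ and*

$$\iota(x)\in\mathrm P(G,\mathcal F)\iff x\in\mathrm Q(D,A_0)\qquad(x\in\mathrm C(D,A_0)). \tag{4.1}$$

*The same holds with $P_0=\mathrm P(G_0,\{0,2,3\})$ in place of $\mathrm P(G,\mathcal F)$.*

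For a real vector $y$ on the edges of $G_0$, define a vector $\kappa(y)$ on the edges of $G$. Give the anchor edges value 1. For each edge $uv$ of $G_0$, choose the values of the two edges added in Step 4 so that the ports at $u$ and $v$ have signal $y(uv)$. The map $\kappa$ is injective, and each of its coordinates has the form $y(e)$, $1-y(e)$ or $1$.

**Lemma 4.2:** *Conditions* (C1) *and* (C2) *define the face $\kappa(P_0)$ of $\mathrm P(G,\mathcal F)$. Moreover, $\kappa(y)\in\mathrm P(G,\mathcal F)$ only if $y\in P_0$.*

Proof: Condition (C1) defines a face. The factors on this face are characterized by (3.2) at every cell. If port 3 is fixed to 0, then (3.2) says $\xi_1=\xi_2$. If it is fixed to 1, then (3.2) says $\xi_1+\xi_2\ge1$. Hence (C2) defines a face of the first face.

On this second face, the signals at the two ends of each edge of $G_0$ agree. Condition (3.2) at the vertex cells says that these signals form a $\{0,2,3\}$-factor. The face is therefore $\kappa(P_0)$.

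Every vector $\kappa(y)$ satisfies (C1) and (C2), so the last assertion follows from injectivity. □

**Lemma 4.3:** *Condition* (C3) *defines a face of $P_0$. Its vertices correspond bijectively to the marked cycle systems $(Y,a^*)$, where*

$$Y=\{a\mid y(a^+)=1\},\qquad y((a^*)^\circ)=1. \tag{4.2}$$

Proof: A factor has no vertex of degree one. Hence the output at an adder vertex is at most the sum of the inputs, and (C3) defines a face.

Let $y$ be a factor on this face. By Step 3, exactly one arc $a^*\in A_0$ has $y((a^*)^\circ)=1$. By Step 2, every node $v$ of $D$ satisfies

$$\sum_{a\text{ leaves }v}y(a^+)=\sum_{a\text{ enters }v}y(a^-)\le1. \tag{4.3}$$

For $a\ne a^*$, the degree condition at $g_a$ gives $y(a^+)=y(a^-)$. Summing (4.3) over all nodes gives the same equality for $a^*$. The common value for $a^*$ must be 1, since otherwise $g_{a^*}$ has degree one. Thus $(Y,a^*)$ is a marked cycle system.

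Conversely, a marked cycle system prescribes the values on the edges $a^+,a^-,a^\circ$. These extend uniquely by (C3), and the extension is a $\{0,2,3\}$-factor. □

Proof of Theorem 4.1: On the face in Lemma 4.3, the sum in (C4) equals $|Y\cap A_0|\ge1$. Hence (C4) defines a further face. Since $A_0$ meets every directed cycle, the vertices of this face correspond to single cycles with exactly one arc in $A_0$.

For $x\in\mathbf R^A$, define $\iota_0(x)$ as follows. Give $a^+$, $a^-$ and, if it exists, $a^\circ$ the value $x(a)$. Add values along the adders, and give the triangle edges value 1. This map is injective and has a $\{0,1\}$-matrix as its linear part. It takes $\mathrm Q(D,A_0)$ onto the face just described.

If $x\in\mathrm C(D,A_0)$, then $\iota_0(x)$ satisfies (C3) and (C4). It therefore lies in $P_0$ only if $x\in\mathrm Q(D,A_0)$. This proves the theorem for $P_0$. By Lemma 4.2, the map $\iota=\kappa\circ\iota_0$ proves it for $\mathrm P(G,\mathcal F)$. □

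## 5. Properties of a Triangle Polytope

We now choose $D$ so that its cycles encode additions of integral vectors.

A *generating sequence* is a sequence $b_1,\dots,b_n\in\mathbf Z^d$ in which each term is a unit vector, the negative of an earlier term, or the sum of two earlier terms, not necessarily distinct. Put $U=\{0,\pm b_1,\dots,\pm b_n\}$. Let $T_0\subseteq U^3$ consist of

- all permutations of $(u,-u,0)$ for $u\in U$, and
- the triple $(b_i,-b_j,-b_h)$ for each addition $b_i=b_j+b_h$ used in the sequence.

Every triple in $T_0$ has sum zero. Given distinct nonzero vectors $a_1,\dots,a_q\in U$, where $q=0$ is allowed, put

$$T=T_0\cup\{(a_j,0,0)\mid 1\le j\le q\}. \tag{5.1}$$

The index $k\in\{1,2,3\}$ is read modulo 3. The nodes of $D$ are three nodes $o_k$, the pairs $(u,k)$ with $u\in U$, and the triples $\tau\in T$. For all $u\in U$, $\tau=(u_1,u_2,u_3)\in T$ and $k$, the arcs are

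$$o_k\to(u,k),\qquad o_{k+1}\to(u,k),\qquad (u_k,k)\to\tau,\qquad \tau\to o_k. \tag{5.2}$$

Let $A_0$ consist of the arcs of the last kind. Then $(D,A_0)$ meets the requirements of Section 2, and $|A|=O(n)$. Write $Q=\mathrm Q(D,A_0)$.

The vertices of $Q$ are the directed triangles of $D$. Exactly two contain the arc $\tau\to o_k$. Let $v^+_{\tau k}$ be the one through $(u_k,k)$, and $v^-_{\tau k}$ the one through $(u_{k-1},k-1)$. Identifying arcs with unit vectors of $\mathbf R^A$, put

$$\varepsilon(u,k)=\big(o_k\to(u,k)\big)-\big(o_{k+1}\to(u,k)\big),\qquad \sigma(\tau)=\sum_{k=1}^3\varepsilon(u_k,k). \tag{5.3}$$

In the following sum the arcs incident with $\tau$ cancel, so

$$\sum_{k=1}^3\big(v^+_{\tau k}-v^-_{\tau k}\big)=\sigma(\tau). \tag{5.4}$$

**Lemma 5.1:** *There is a linear map $\varphi:\mathbf R^A\to\mathbf R^d$ such that*

$$\varphi(\varepsilon(u,k))=u,\qquad \varphi(v^+_{\tau3})=u_1+u_2+u_3, \tag{5.5}$$

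*and $\varphi$ vanishes at all vertices of $Q$ other than the $v^+_{\tau3}$.*

Proof: For each $\tau$, put $h_1=-u_1$, $h_2=-u_1-u_2$ and $h_3=0$. Give the four kinds of arcs in (5.2) the values $u$, $0$, $h_k$ and $-h_{k-1}$, respectively. Then $\varphi(v^-_{\tau k})=0$ and $\varphi(v^+_{\tau k})=u_k+h_k-h_{k-1}$. These are the required values. □

Thus exactly $q$ vertices of $Q$ have nonzero images, and those images are $a_1,\dots,a_q$. Let $Q_0$ be the convex hull of the other vertices.

**Lemma 5.2:** *If $x\in\mathrm{aff}(Q)$ and $\varphi(x)=0$, then $x\in\mathrm{aff}(Q_0)$.*

Proof: Let $W$ be the linear span of $Q_0$. By (5.4), we have $\sigma(\tau)\in W$ for $\tau\in T_0$. For $\tau=(a_j,0,0)$, we have $\sigma(\tau)\equiv v^+_{\tau3}$ modulo $W$.

Let $[u,k]$ be the class of $\varepsilon(u,k)-\varepsilon(0,k)$ in $\mathbf R^A/W$. Since $(0,0,0)\in T_0$, the class of $\sigma(\tau)$ is $\sum_k[u_k,k]$. The permutations of $(u,-u,0)$ therefore give

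$$[u,k]=-[-u,k']\qquad(k\ne k'). \tag{5.6}$$

As there are three indices, $[u,k]$ is independent of $k$. Denote it by $[u]$. Then $[-u]=-[u]$, and the remaining triples of $T_0$ give $[b_i]=[b_j]+[b_h]$ for each addition in the sequence.

Choose a linear map $\psi:\mathbf R^d\to\mathbf R^A/W$ with $\psi(u)=[u]$ for all unit vectors $u\in U$. Induction along the sequence shows that $\psi(u)=[u]$ for every $u\in U$. Consequently, every vertex $v$ of $Q$ has class $\psi(\varphi(v))$. By linearity, the same holds throughout $\mathrm{aff}(Q)$.

Hence $\varphi(x)=0$ implies $x\in W$. Both $x$ and the vertices of $Q_0$ have coordinate sum 1 on $A_0$. Any linear combination of these vertices that equals $x$ is therefore an affine combination. □

For the last lemma, take $d=1$, $q=0$ and the generating sequence $1,2,4,\dots,2^n$. Put

$$\nu=\varepsilon(2^n,1)-\varepsilon(0,1). \tag{5.7}$$

This vector has four nonzero entries, each $\pm1$. It satisfies flow conservation and vanishes on $A_0$. Since $\varphi$ vanishes on $Q$ and $\varphi(\nu)=2^n$, we have

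$$z+t\nu\in\mathrm C(D,A_0)\setminus Q\qquad(z\in Q,\ t>0). \tag{5.8}$$

**Lemma 5.3:** *For each integer $J$ with $1\le J\le n$, there is a point $z_J\in Q$ such that every $c\in\mathbf Z^A$ with $|c\cdot\nu|\le2^{J-1}$ satisfies*

$$\max_{x\in Q}c\cdot x\ \ge\ c\cdot z_J+\frac{|c\cdot\nu|}{24\cdot2^J}. \tag{5.9}$$

Proof: Put $\nu_j=\varepsilon(2^{n-j},1)-\varepsilon(0,1)$, so that $\nu_0=\nu$. For $j<n$ and $u=2^{n-j-1}$, expanding (5.3) gives

$$\nu_j-2\nu_{j+1}=\sigma(2u,-u,-u)-\sigma(u,-u,0)-\sigma(u,0,-u)+\sigma(0,0,0). \tag{5.10}$$

By (5.4), the right-hand side is a sum of twelve differences of vertices of $Q$. Hence

$$\nu-2^J\nu_J=\sum_{j=0}^{J-1}2^j(\nu_j-2\nu_{j+1}) \tag{5.11}$$

is a sum of fewer than $12\cdot2^J$ such differences. Adding zero differences and averaging, we obtain $y,y'\in Q$ with

$$\nu-2^J\nu_J=12\cdot2^J(y-y'). \tag{5.12}$$

Put $z_J=(y+y')/2$. Since $c\cdot\nu_J$ is an integer and $|c\cdot\nu|\le2^{J-1}$, we have $|c\cdot\nu-2^Jc\cdot\nu_J|\ge|c\cdot\nu|$. The larger of $c\cdot y$ and $c\cdot y'$ equals $c\cdot z_J+|c\cdot(y-y')|/2$. Together with (5.12), this proves (5.9). □

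## 6. The Main Results

Recall that $\mathcal F\subseteq\mathbf Z_+^E$ is finite and not extendable. All graphs in the theorems below have bounded degree. For $\mathcal F=\{0,2,3\}$ we may use $G_0$, which has maximum degree three.

**Theorem 6.1:** *Let $a_1,\dots,a_q\in\mathbf Z^d$, with $q\ge1$, be distinct nonzero vectors generating a pointed cone $K$. Put*

$$N=\sum_{j=1}^q\ \sum_{i:\,a_j(i)\ne0}\big(1+\lfloor\log_2|a_j(i)|\rfloor\big). \tag{6.1}$$

*There are a colored graph $G$ with $O(N)$ edges, faces $Q_0\subseteq Q$ of $\mathrm P(G,\mathcal F)$, and an affine map $\Phi:\mathrm{aff}(Q)\to\mathbf R^d$ with the following properties.*

(i) *$\Phi^{-1}(0)=\mathrm{aff}(Q_0)$.*

(ii) *$\Phi$ maps the vertices of $Q$ outside $Q_0$ bijectively onto $a_1,\dots,a_q$.*

*In particular, the cone of $Q$ at $Q_0$ is linearly isomorphic to $K$.*

Proof: Obtain each nonzero coordinate of each $a_j$ from a unit vector by binary expansion and, if necessary, negation. Then add the coordinates. This gives a generating sequence of length $O(N)$ containing all the $a_j$.

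Form the polytopes $Q_0\subseteq Q$ of Section 5. Since $K$ is pointed, some linear function is positive on every $a_j$. Its composition with $\varphi$ shows that $Q_0$ is a face of $Q$. Lemmas 5.1 and 5.2 give (i) and (ii) for $\varphi$. Theorem 4.1 carries both polytopes to faces of a factor polytope.

By (i), the map $\Phi$ induces an injective linear map on the span of the cone of $Q$ at $Q_0$. By (ii), the image of this cone is $K$. □

**Corollary 6.2:** (i) *The face lattice of every rational polytope is isomorphic to an interval in the face lattice of some $\mathrm P(G,\mathcal F)$.*

(ii) *Let $a_1,\dots,a_q$ be distinct positive integers. For some $G$ with $O(\sum_j(1+\log a_j))$ edges, there are a facet of $\mathrm P(G,\mathcal F)$ and $q$ factors whose slacks in its inequality have the ratios $a_1:\dots:a_q$.*

Proof: For (i), apply Theorem 6.1 to the cone over the polytope.

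For (ii), apply it with $d=1$. Since $Q_0$ is the intersection of the facets containing it, one of these facets does not contain $Q$. Its slack is nonnegative on $Q$ and vanishes on $Q_0$. By Theorem 6.1(i), its restriction to $Q$ is a positive multiple of $\Phi$. □

Ratios of slacks do not change when an inequality is scaled or when valid equations are added to it. The next theorem shows that repeated rounding is also slow to produce the missing inequalities.

**Theorem 6.3:** *For every integer $r\ge1$, there is a colored graph $G$ with $O(r)$ edges such that the following holds. If a polyhedron $R\supseteq\mathrm P(G,\mathcal F)$ is defined by inequalities $c\cdot x\le\beta$ with $c$ integral and $\|c\|_1\le2^{9r-3}$, then*

$$R^{(i)}\ne\mathrm P(G,\mathcal F)\qquad(0\le i\le r). \tag{6.2}$$

Proof: Use the digraph of Lemma 5.3 with $n=18r$. Let $G$ and $\iota(x)=Lx+l$ be given by Theorem 4.1. For an integral vector $c$ on the edges of $G$, put

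$$\alpha(c)=c\cdot L\nu,\qquad \mu(c)=\max_{x\in Q}c\cdot\iota(x). \tag{6.3}$$

Both numbers are integers, and $|\alpha(c)|\le4\|c\|_1$. Put $t_J=1/(48\cdot2^J)$. Lemma 5.3, applied to $L^{\mathsf T}c$, gives

$$\mu(c)\ge c\cdot\iota(z_J)+2t_J|\alpha(c)|\qquad\text{if }|\alpha(c)|\le2^{J-1}. \tag{6.4}$$

Claim: Let $J\ge1$ and $J+9\le n$. Suppose that a convex set $S\supseteq\iota(Q)$ contains $\iota(z+t_J\nu)$ for some $z\in Q$. Then $S^{(1)}$ contains $\iota(z'+t_{J+9}\nu)$ for some $z'\in Q$.

(Proof of Claim) Put $z'=(z+z_{J+9})/2$ and $w=\iota(z'+t_{J+9}\nu)$. By convexity,

$$w'=\iota\big(z'+\tfrac12t_J\nu\big)\in S. \tag{6.5}$$

Let $c$ be integral, with $\beta=\sup_{x\in S}c\cdot x$ finite. Then $\mu(c)\le\lfloor\beta\rfloor$. We show that $c\cdot w\le\lfloor\beta\rfloor$.

[Case 1]: $\alpha(c)\le0$. Here $c\cdot w\le c\cdot\iota(z')\le\mu(c)$.

[Case 2]: $0<\alpha(c)\le2^{J+8}$. Average (6.4) for $J+9$ with the inequality $\mu(c)\ge c\cdot\iota(z)$. This gives

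$$\mu(c)\ge c\cdot\iota(z')+t_{J+9}\alpha(c)=c\cdot w. \tag{6.6}$$

[Case 3]: $\alpha(c)>2^{J+8}$. Since $t_{J+9}\le t_J/4$, we have

$$c\cdot w'-c\cdot w\ge\tfrac14t_J\alpha(c)>\tfrac{256}{192}>1. \tag{6.7}$$

Hence $c\cdot w<\beta-1<\lfloor\beta\rfloor$.

This proves the claim.

Every defining inequality of $R$ has $|\alpha(c)|\le2^{9r-1}$. By (6.4), the point $\iota(z_{9r}+t_{9r}\nu)$ lies in $R$. Every $R^{(i)}$ is convex and contains the integral polytope $\iota(Q)$. The claim therefore shows, for each $i\le r$, that $R^{(i)}$ contains a point $\iota(z+t_{9r+9i}\nu)$ with $z\in Q$. By (5.8) and (4.1), this point is not in $\mathrm P(G,\mathcal F)$. □

Let $m$ be the number of edges. The case $i=0$ shows that every description with integral coefficients has a coefficient of size $2^{\Omega(m)}$. For large $m$, the case $i=r$ shows that $\Omega(m)$ rounds are needed even if we start with all valid inequalities whose integral coefficients are bounded by a fixed polynomial. For comparison, every polytope in the $m$-dimensional unit cube reaches its integer hull in $O(m^2\log m)$ rounds [12].

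**Remark 6.4:** Theorem 6.3 remains true if we add, at each vertex, an indicator variable for every possible set of chosen incident edges. On the face $\iota(Q)$, each such variable is a constant, $y(e)$ or $1-y(e)$ for an edge $e$ of $G_0$. Thus $\iota$ extends to these variables with a $\{0,\pm1\}$ linear part, and the same proof applies. □

The construction also gives a lower bound for algorithms.

**Theorem 6.5:** *Finding a shortest directed cycle in a loopless digraph with $m$ arcs and lengths in $\{0,\dots,W\}$, where $W\ge1$, reduces in $O(m)$ arithmetic operations to finding a minimum-weight $\mathcal F$-factor in a graph with $O(m)$ edges and integral weights of absolute value $O((mW)^3)$.*

Proof: Repeatedly delete nodes that have no entering arc or no leaving arc. If nothing remains, there is no cycle. Otherwise apply the construction with $A_0=A$. For an edge $e$ of $G_0$, read $y(e)$ as the signal at one chosen end.

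By the proofs of Lemmas 4.2 and 4.3, conditions (C1), (C2) and (C3) can be expressed successively as $\gamma_1=0$, $\gamma_2=0$ and $\gamma_3=0$. Here each $\gamma_i$ is a sum of slacks. It is integer-valued, has bounded coefficients, and is nonnegative on the factors satisfying the earlier conditions.

Let $\lambda$ be the sum over all arcs $a$ of $y(a^+)$ times the length of $a$. Choose an integer $H=O(mW)$ bounding $|\gamma_2|$, $|\gamma_3|$ and $|\lambda|$ on the unit cube, and put $M=4H$. Consider the objective

$$M^3\gamma_1+M^2\gamma_2+M\gamma_3+\lambda. \tag{6.8}$$

It is at most $H$ on factors satisfying (C1)–(C3), and it exceeds $H$ on all other factors. By Lemma 4.3, a minimizer gives a marked cycle system of least total length. Since lengths are nonnegative, any cycle in this system is a shortest directed cycle. □

Lincoln, Vassilevska Williams and Williams [17] proved the following for each fixed $\ell\ge1$. If minimum-weight $(2\ell+1)$-clique with polynomially bounded weights requires $n^{2\ell+1-o(1)}$ time, then for no $\delta>0$ can shortest cycles be found in $O(n^2+mn^{1-\delta})$ time in weighted digraphs with $n$ nodes and $m=\Theta(n^{1+1/\ell})$ arcs.

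Assume this hypothesis for all $\ell$. Taking $\ell$ large in Theorem 6.5 excludes, for every $\delta>0$, an $O(m^{2-\delta}(\log W)^{O(1)})$-time algorithm for minimum-weight $\mathcal F$-factors with weights bounded by $W$. Minimum-weight perfect matching has an algorithm running in $m^{3/2}(\log mW)^{O(1)}$ time [13].

Finally, we return to general factors. A *parity interval* is a set of the form $\{b,b+2,\dots,b+2h\}$.

**Corollary 6.6:** *Let $B\subseteq\mathbf Z_+$ be a nonempty finite set whose consecutive elements differ by at most two.*

(i) *If $B$ is an interval or a parity interval, then every $\mathrm P(G,B)$ is described by inequalities with coefficients $0,\pm1$ on the left-hand side.*

(ii) *Otherwise, Theorems 6.1, 6.3 and 6.5 hold with $\mathcal F=B$.*

Proof: Part (i) is classical; see [11] and [22, Chapters 32, 35 and 36].

In case (ii), the differences between consecutive elements of $B$ take both values 1 and 2. Hence, for some $b$, the set $B\cap[b,b+3]$ is $\{b,b+2,b+3\}$ or $\{b,b+1,b+3\}$. In the first case, the parity step from the point over $b$ toward the point over $b+3$ violates (2-SA) in $\hat B$. In the second case, the parity step in the opposite direction does. Thus $B$ is not extendable. □

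These results do not exclude descriptions with large, implicitly defined coefficients, or formulations with nonlocal auxiliary variables. For $|E|\ge2$, we make no claim about the factor polytopes of extendable jump systems.
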